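# The Cost of Private Location Preferences in Ridesharing

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the revenue that a ridesharing platform loses to drivers' private location preferences grows with the size of the city. We use the steady-state model of Rheingans-Yoo et al. [2019], with uniform rider values and penalties for declined dispatches. Suppose that each of $n$ locations is preferred by a unit mass of drivers, who gain $I$ per period spent there. For every demand pattern, some truthful mechanism keeps the first-best prices, trips and relocations, and falls short of first-best revenue by at most $1.54\,I n^{b}$, where $b=(3-\sqrt5)/2\approx0.382$. This exponent is optimal. If the platform may also alter traffic, the worst-case loss is $\Theta(\min\{1,In^b\})$, provided that the outside wage is below the highest rider value by a fixed margin. If every trip has equal demand in both directions, a loss of at most $I$ is achievable. In contrast, the mechanisms of Rheingans-Yoo et al. can lose an amount linear in $n$.

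## 1 Introduction

A driver who likes a neighborhood will accept somewhat less pay for working in it. A platform that knew every driver's favorite neighborhood could therefore lower its wage bill by dispatching drivers accordingly. Since the platform has to ask, drivers may be able to keep part of these savings as an information rent.

Rheingans-Yoo et al. [2019] formalized this problem and proposed the Preference-Attentive Ridesharing Mechanism (PARM). They show that PARM earns the full-information revenue when supply is unlimited, or when all origin–destination pairs have the same demand. For other economies they report simulations with two locations. How much must a truthful mechanism lose when there are many locations?

There is reason for pessimism, because rents spread along routes. Suppose that suburban drivers are sent downtown at the ordinary wage. A driver who likes downtown can pose as one of them, so she must be left a rent. Her own route crosses other neighborhoods, and drivers who like those can pose as her and collect the same rent. Their routes cross still more neighborhoods. One busy district can thus generate a rent for a constant fraction of the fleet.

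In this paper, we determine how well this spread can be contained. The table gives the worst-case revenue loss for $n$ locations and a unit mass of drivers of each type. Rider values are uniform on $[0,1]$, the outside wage is $W\le1/2$, and the location utility is $I<W$.

| Class of mechanisms | Worst-case loss |
|---|---|
| PARM, or a flat wage | $\Omega(In)$ |
| Truthful, with the first-best assignment of drivers | $\Omega(In)$ |
| Truthful, with first-best prices, trips and relocations | $\Theta\big(In^{(3-\sqrt5)/2}\big)$ |
| All truthful steady-state mechanisms | $\Theta\big(\min\{1,In^{(3-\sqrt5)/2}\}\big)$ |

In particular, the loss per driver can be made to vanish in a large city, uniformly over demand patterns, with no change in the service that riders receive.

Section 2 describes the model. Section 3 proves the upper bounds, for arbitrary supplies. The main idea is to pay some rents *in kind*, through work that potential imitators do not value. The golden ratio in the exponent comes from a recursive choice between stopping a rent in this way and letting it travel one more step. Section 4 gives matching lower bounds. The remaining proofs are in Appendix A, and Appendix B establishes the first two rows of the table.

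### 1.1 Related Work

The closest work is Rheingans-Yoo et al. [2019], which adds supply limits and location preferences to the model of Bimpikis et al. [2019]. We use its first-best program and extend its compensation rule by a rent. We know of no earlier bound on how the cost of private information in this model scales with the number of locations.

Other studies of driver incentives address different questions. Ma et al. [2022] and Zhao et al. [2022] design payments under which drivers follow dispatches across space and time. Castro et al. [2020] study matching queues in which workers can misreport the jobs they are able to serve. Castro et al. [2022] study cherry-picking in airport queues.

Several of our tools have classical origins. Distorting allocations to reduce rents goes back at least to Mussa and Rosen [1978]; Tan [2026] gives a recent treatment with horizontal tastes. Nichols and Zeckhauser [1982] show how in-kind transfers deter imitators. Our lower bound sums incentive constraints along chains, as in Rochet [1987], with weights that form a flow, as in Cai et al. [2016]. Our fixed-point step follows the usual pattern of existence proofs for competitive equilibrium.

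## 2 Model

We recall the model of Rheingans-Yoo et al. [2019]. The locations are $L=\{1,\dots,n\}$. Traveling along any arc $e=(i,j)\in L\times L$, including a loop, takes one period. In each period, a mass $d_e\ge0$ of riders requests trip $e$. Their values are uniform on $[0,1]$.

If a mass $z_e$ of drivers travels along $e$, the platform best uses them by selling $\min\{z_e,d_e/2\}$ rides at the market-clearing price. The other drivers travel empty. The resulting fare revenue $R_e(z_e)$ is concave and continuously differentiable, with
$$R_e(0)=0,\qquad R_e\le d_e,\qquad R_e'(z_e)=\max\{0,1-2z_e/d_e\}.$$
When $d_e=0$, we have $R_e\equiv0$. Write $R(z)=\sum_eR_e(z_e)$.

A driver of type $k\in L$ gains $I>0$ whenever she starts a period at $k$. Types are private, and the supply of type $k$ is $s_k\in[0,\infty]$. Drivers are infinitesimal, have discount factor $\delta\in(0,1)$, and have an outside option worth $W>I$ per period.

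A *circulation* is a vector $g\in\mathbb R_{\ge0}^{L\times L}$ with equal inflow and outflow at every location. Let $g(i)=\sum_jg_{ij}$ and $|g|=\sum_ig(i)$. A *route* is a circulation with $|g|=1$. All cycles below are simple and directed, and loops count as cycles. The route $\chi_C$ puts weight $1/|C|$ on each arc of the cycle $C$. Every route is a convex combination of such routes.

An *assignment* consists of circulations $g^k$ with $|g^k|\le s_k$, one for each type. Its *traffic* $z=\sum_kg^k$ determines all prices, trips and relocations. By Lemma 1 of Rheingans-Yoo et al. [2019], the first-best revenue $\mathrm{FB}$ is the maximum over assignments of
$$\Phi(g)=R(z)-W|z|+I\sum_kg^k(k).\tag{1}$$
The maximum is attained, because $R$ is bounded and $W>I$. The traffic of a maximizer is called a *first-best traffic*.

### 2.1 Truthful Steady-State Mechanisms

A *menu* specifies a route $q^k$ and a rent $u_k\in[0,I]$ for each report $k$. A *mechanism* is a menu together with the masses $m_k\le s_k$ of drivers hired.

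A hired driver who reported $k$ starts at $i$ with the steady-state probability $q^k(i)$. From $i$ she is dispatched to $j$ with probability $q^k_{ij}/q^k(i)$, and she is paid $W+u_k-I\cdot\mathbf 1\{i=k\}$. If her true type is $l$ and she always serves, her expected utility in every period exceeds $W$ by $u_k+I(q^k(l)-q^k(k))$. We call this quantity her *gain*.

**Definition 1.** A mechanism is *truthful* if, for all $k,l\in L$,
$$u_l\ge u_k+I\big(q^k(l)-q^k(k)\big),\tag{IC}$$
$$m_k<s_k\ \Longrightarrow\ u_k=0.\tag{FE}$$
Its revenue is $\mathrm{Rev}=\Phi((m_kq^k)_k)-\sum_km_ku_k$, and its *loss* is $\mathrm{FB}-\mathrm{Rev}$.

Condition (FE) is the free-entry condition of the original model. PARM chooses the best flows subject to (IC) with $u=0$. Like PARM, our mechanisms use penalties that are never charged in equilibrium.

**Lemma 1.** *If a truthful mechanism charges $2I/(1-\delta)$ for each declined dispatch, then it is optimal for every driver to report truthfully and always serve.*

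## 3 Paying Rents in Kind

Throughout, let
$$a=\frac{\sqrt5-1}{2},\qquad b=\frac{3-\sqrt5}{2},\qquad\text{so that}\qquad a+b=1,\quad a^2=b,\quad b(1+a)=a.$$
Let $S$ and $\bar s$ be the sum and the maximum of the *finite* supplies $s_k$. Both are zero if no supply is finite.

**Theorem 1.** *For every economy and every first-best traffic $z^*$, there is a truthful mechanism with traffic $z^*$ and loss at most $2^aI\,\bar s^{\,a}S^{\,b}$.*

With unit supplies, the bound is less than $1.54\,In^b$. With unlimited supplies it is zero, which recovers the revenue statement in Theorem 3 of Rheingans-Yoo et al. [2019].

### 3.1 Shadow-Price Form of the Problem

Changing one driver's route displaces other drivers, which creates new incentive problems. We avoid tracking these effects by pricing the arcs. For $\pi\in\mathbb R^{L\times L}$, define
$$v_k(q)=\pi\cdot q-W+Iq(k),\qquad \Lambda_k=\max_{\text{routes }q}v_k(q).$$
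The *shortfall* of a menu on type $k$ is
$$\sigma_k=\Lambda_k-v_k(q^k)+u_k\ \ge\ u_k.$$

**Definition 2.** A menu is *$X$-good at $\pi$* if:

- **(G1)** it satisfies (IC);
- **(G2)** $u_k\le\max\{\Lambda_k,0\}$ for all $k$, and $\sigma_k\le\Lambda_k$ whenever $\Lambda_k>0$;
- **(G3)** $\sum_{k:\,s_k<\infty,\ \Lambda_k>0}s_k\sigma_k\le X$.

**Lemma 2.** *Let $z^*$ be a first-best traffic.*

1. *If an $X$-good menu exists at every $\pi\in[0,1]^{L\times L}$, then some truthful mechanism has loss at most $X$.*
2. *If an $X$-good menu exists at every $\pi\in\mathbb R^{L\times L}$, then some truthful mechanism with traffic $z^*$ has loss at most $X$.*
3. *If $d$ and $z^*$ are symmetric matrices, the conclusion of part 2 holds whenever every symmetric $\pi$ admits an $X$-good menu with symmetric routes.*

Briefly, a fixed-point argument finds prices equal to the marginal revenues of the traffic that a good menu generates. At these prices, concavity bounds the loss by the total shortfall. We can therefore design menus as if every cycle were available in unlimited quantity.

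### 3.2 Constructing the Menus

Fix $\pi$, and let $r(C)=\pi\cdot\chi_C-W$. Let $C_0$ be a cycle that maximizes $r$, and put $r_0=r(C_0)$.

Suppose first that $r_0\le0$. If $\Lambda_k>0$, every optimal cycle for type $k$ passes through $k$. Give each such type an optimal cycle, give each other type the loop at its preferred location, and set $u=0$. Then $q^k(l)\le q^k(k)$ for all $k,l$, so this menu is $0$-good.

From now on assume $r_0>0$. Put
$$\eta=1/|C_0|,\qquad \lambda_k=(\Lambda_k-r_0)/I\ge0.$$
Let $D_k$ be an optimal cycle for type $k$, taking $D_k=C_0$ when $\lambda_k=0$. A cycle $C$ has value $r(C)+I/|C|$ for every type on it, and value $r(C)\le r_0$ for every other type. Hence
$$\lambda_k>0\ \Longrightarrow\ k\in D_k,\quad\lambda_k\le1/|D_k|,\quad\lambda_l\ge\lambda_k\ \text{ for all }l\in D_k,\tag{2}$$
$$l\in C_0\ \Longrightarrow\ \lambda_l\ge\eta.\tag{3}$$
Since $u_k\le\sigma_k$ and $I\lambda_k<\Lambda_k$, condition (G2) holds whenever $\sigma_k\le I\lambda_k$ for all $k$.

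When $C_0$ is long, the rent it creates is small, and we can let that rent spread.

**Lemma 3.** *The menu $q^k=\chi_{D_k}$, $u_k=I\min\{\lambda_k,\eta\}$ is $(IS/|C_0|)$-good.*

*Proof.* Let type $l$ report $k$. If $\lambda_k=0$, her gain is $I\eta\cdot\mathbf 1\{l\in C_0\}\le u_l$, by (3). If $\lambda_k>0$, we use (2). Her gain is $u_k\le u_l$ when $l\in D_k$, and $u_k-I/|D_k|\le0$ otherwise. Finally, $\sigma_k=u_k$, which gives (G2) and (G3). ∎

When $C_0$ is short, we confine the rent to a set $H$ of types.

**Definition 3.** Let $H\supseteq C_0$ be a set of locations with $\lambda_k>0$ for all $k\in H$. For each $k\in H$, let $C_k$ be a cycle through $k$ that stays in $H$ and has $|C_k|\le|C_0|$. Put $t_k=\eta|C_k|\le1$. The associated *in-kind menu* is
$$q^k=(1-t_k)\chi_{D_k}+t_k\chi_{C_k},\quad u_k=I\eta\qquad(k\in H),$$
$$q^k=\chi_{D_k},\quad u_k=0\qquad(k\notin H).$$

In effect, a driver of type $k\in H$ receives her whole rent by working on $C_k$ at the ordinary wage $W$. That offer has no value to types outside $H$.

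**Lemma 4.** *Every in-kind menu satisfies (IC). Its shortfall is zero outside $H$, and*
$$\sigma_k=I\eta+t_k\big(\Lambda_k-v_k(\chi_{C_k})\big)\qquad(k\in H).\tag{4}$$

*Proof.* Let type $l$ report $k\in H$. Both $D_k$ and $C_k$ pass through $k$, so $q^k(l)\le q^k(k)$ and her gain is at most $I\eta$. This suffices if $l\in H$. If $l\notin H$, then $l\notin C_k$. Thus $q^k(l)-q^k(k)\le-t_k/|C_k|=-\eta$, and her gain is at most zero.

Now let her report $k\notin H$. If $\lambda_k>0$, her gain is at most zero, by (2). If $\lambda_k=0$, it is $I\eta\cdot\mathbf 1\{l\in C_0\}\le u_l$. The shortfalls follow from the optimality of $D_k$. ∎

It remains to choose $H$. Moving type $k$ away from $D_k$ is cheap when $D_k$ is long, because she rarely visits her preferred location there anyway. When $D_k$ is short, it is cheaper to admit all of $D_k$ into $H$ and repeat the decision for its members.

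**Lemma 5.** *Some in-kind menu is $(2I\bar s\,|C_0|^a)$-good.*

*Proof.* Let $\mathcal F$ be the smallest family of cycles that contains $C_0$ and satisfies
$$C\in\mathcal F,\quad k\in C,\quad|D_k|<|C|^b\quad\Longrightarrow\quad D_k\in\mathcal F.\tag{5}$$
We claim that every $C\in\mathcal F$ has $|C|\le|C_0|$ and
$$r(C)+I/|C|\ge r_0+I\eta.\tag{6}$$
Both statements hold for $C_0$, and rule (5) strictly decreases length. If $C$ satisfies (6) and $k\in C$, then $\lambda_k\ge\eta$. By (2), $k\in D_k$ and $r(D_k)+I/|D_k|=\Lambda_k\ge r_0+I\eta$. The claim follows by induction.

Let $H$ be the set of locations on cycles of $\mathcal F$, so that $\lambda_k\ge\eta$ on $H$. For $k\in H$, let $C_k$ be a shortest cycle of $\mathcal F$ through $k$. Then $|D_k|\ge|C_k|^b$, since otherwise (5) would supply a shorter one. By (4) and (6),
$$\sigma_k\le I\eta+t_kI(\lambda_k-\eta).$$
The right side is at most $I\lambda_k$, so (G2) holds. Using $\lambda_k\le1/|D_k|$, we also obtain
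$$\sigma_k\le I\eta\Big(1+\frac{|C_k|}{|D_k|}\Big)\le2I\eta\,|C_k|^a.\tag{7}$$

To sum these bounds, define $N(C)$ for $C\in\mathcal F$ by recursion on length:
$$N(C)=\sum_{k\in C:\ |D_k|\ge|C|^b}|C|^a\ +\sum_{k\in C:\ |D_k|<|C|^b}N(D_k).$$
Then $N(C)\le|C|^{1+a}$. Indeed, there are $|C|$ terms in all, and by induction each term of the second sum is at most
$$|D_k|^{1+a}\le|C|^{b(1+a)}=|C|^a.$$

Expanding $N(C_0)$ reaches every cycle of $\mathcal F$ at least once. For each $k\in H$, the expansion therefore contains the term $|C_k|^a$, indexed by $k$ in the first sum for $C_k$. Hence $\sum_{k\in H}|C_k|^a\le|C_0|^{1+a}$. By (7), $\sum_k\sigma_k\le2I|C_0|^a$, which gives (G3). ∎

*Proof of Theorem 1.* At every $\pi$ there is either a $0$-good menu or, by Lemmas 3 and 5, a good menu with bound
$$I\min\Big\{\frac S{|C_0|},\ 2\bar s|C_0|^a\Big\}\le I\Big(\frac S{|C_0|}\Big)^b\big(2\bar s|C_0|^a\big)^a=2^aI\bar s^{\,a}S^{\,b}.$$
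Apply part 2 of Lemma 2. ∎

### 3.3 Cases with Loss Independent of the Number of Locations

If the platform may alter traffic, it can also pay a rent as idle time at the driver's preferred location.

**Theorem 2.** *Every economy has a truthful mechanism with loss at most $2\bar s$.*

Intuitively, each of the $|C_0|$ types on $C_0$ needs to idle for only a $1/|C_0|$ fraction of the time. In total, the platform gives up the work of at most one type.

Idling is unnecessary when demand is the same in both directions of every trip. This condition allows different pairs of locations to have arbitrarily different demand.

**Theorem 3.** *If $d_{ij}=d_{ji}$ for all $i,j$, then some truthful mechanism has a first-best traffic and loss at most $I\bar s$.*

Here all relevant cycles have length at most two, and the rent can be confined to $C_0$ at no extra cost.

## 4 Lower Bounds

In this section, all supplies equal one and $0<I<W<1$. We prove the lower bounds for a wider class of mechanisms, which permits arbitrary payments and hiring lotteries and drops (FE).

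**Definition 4.** A *relaxed mechanism* is an assignment $(g^k)_k$ together with numbers $U_k\ge0$ such that
$$U_l\ge U_k+I\big(g^k(l)-g^k(k)\big)\qquad\text{for all }k,l.\tag{8}$$
Its revenue is $\Phi(g)-\sum_kU_k$.

Here $U_k$ is the expected gain of type $k$ before any lottery. Condition (8) only rules out misreporting and then obeying all dispatches, so it is necessary however refusals are punished. A truthful mechanism gives a relaxed one with the same revenue, by setting $g^k=m_kq^k$ and $U_k=m_ku_k=u_k$.

**Theorem 4.** *For all $n\ge30$ and $0<I<W<1$, there is an economy with $n$ locations and unit supplies in which:*

1. *every relaxed mechanism has loss at least $\min\{(1-W)/4,\ In^b/240\}$;*
2. *every relaxed mechanism with first-best traffic has loss at least $In^b/240$.*

*In this economy, incoming and outgoing demand are equal at every location.*

The last statement shows that balanced demand, in the sense of Bimpikis et al. [2019], cannot replace the hypothesis of Theorem 3. Combining Theorems 1, 2 and 4 answers our question.

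**Corollary 1.** *Let $n\ge30$ and $0<I<W\le1/2$, with unit supplies. In the worst case over demand patterns, the least loss of a truthful mechanism is $\Theta(\min\{1,In^b\})$. Among truthful mechanisms with first-best traffic, it is $\Theta(In^b)$. The implied constants are absolute.*

### 4.1 Prescribing the Shadow Prices

Put $\rho=(1+W)/2$ and $\kappa=\rho-W=(1-W)/2$. Then $\rho-I>\kappa$. Fix prices $\pi\in[0,\rho]^{L\times L}$, and call an arc *empty* if $\pi_e=0$. If a cycle $C$ uses an empty arc, then for every $k$,
$$v_k(\chi_C)\le\kappa-(\rho-I)/|C|\le\kappa-\kappa/|C|.\tag{9}$$

For an assignment $g$, define the *distortion* of type $k$ by
$$\xi_k=\Lambda_k-\big(\pi\cdot g^k-W|g^k|+Ig^k(k)\big).$$
Decompose $g^k$ into cycles, with flow $\gamma_C\ge0$ around the cycle $C$. Then
$$\xi_k=(1-|g^k|)\Lambda_k+\sum_C\gamma_C\Delta_k(C),\qquad\Delta_k(C)=|C|\big(\Lambda_k-v_k(\chi_C)\big)\ge0.\tag{10}$$

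**Lemma 6.** *Suppose that $\Lambda_k\ge\kappa$ for every $k$, that $D_k$ is an optimal cycle for type $k$, and that the arcs of these cycles are exactly the nonempty arcs. Put $z^*=\sum_k\chi_{D_k}$ and $d_e=2z^*_e/(1-\pi_e)$. Then $(\chi_{D_k})_k$ is a first-best assignment, $z^*$ is the only first-best traffic, and every assignment satisfies $\Phi(g)\le\mathrm{FB}-\sum_k\xi_k$.*

In such an economy, every relaxed mechanism loses at least $\sum_k(\xi_k+U_k)$.

### 4.2 A Tree of Cycles

Our economy makes both choices in rule (5) about equally expensive at every step. Let
$$\ell_0=\lfloor(n/3)^a\rfloor\ge4,\qquad x_t=\ell_0^{\,b^t}\quad(t\ge0).$$
Let $h\ge1$ be the first index with $x_h<4$. Set $\ell_t=\lceil x_t\rceil$ for $1\le t<h$, and $\ell_h=1$.

Start with a cycle $C_0$ on a set $V_1$ of $\ell_0$ locations. For $1\le t<h$ and each $k\in V_t$, attach a cycle $D_k$ consisting of $k$ and $\ell_t-1$ new locations, called the *children* of $k$. These children make up $V_{t+1}$. For $k\in V_h$, let $D_k$ be the loop at $k$. The remaining locations form a set $V_0$ of *outsiders*, for which we put $D_k=C_0$.

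For $k\in V_t$, we say that $D_k$ has level $t$. The arcs of a level-$t$ cycle receive the price
$$\pi_e=\rho-\frac I2\Big(\frac1{\ell_t}-\frac1{\ell_0}\Big)\in(0,\rho].$$
All other arcs are empty.

For $1\le t\le h$, let $\nu_t=\prod_{j=t}^{h-1}(\ell_j-1)$, with $\nu_h=1$. Thus $|V_t|\nu_t=|V_h|=\ell_0\nu_1$.

**Lemma 7.** *The tree uses at most $n/2$ locations, and $\nu_1\ge n^b/30$. For $1\le t\le h$,*
$$\ell_{t-1}/\ell_t-1\ge\nu_t/2.\tag{11}$$

We can now outline the proof of Theorem 4. Outsiders work on $C_0$ and create a rent of $I/\ell_0$ for the types in $V_1$. If this rent reaches $V_h$, it costs $I\nu_1$ in total. By (11), stopping it at any level by reassigning trips also costs $\Omega(I\nu_1)$. Stopping it by using empty arcs or by hiring fewer drivers costs $\Omega(1-W)$. Appendix A.7 makes this precise for arbitrary combinations of these measures.

## 5 Discussion

Private location preferences cost little per driver when no single type makes up a large part of the supply. To obtain this conclusion, a platform must be willing both to leave some rents and to depart from the first-best assignment of drivers. Appendix B shows that ruling out either measure can cause a loss linear in $n$. Rider prices and trips need not change.

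Our bounds are additive, so they do not give a revenue ratio when first-best revenue is itself small. They also use the assumption that each driver prefers one location, with a common intensity $I$. We leave two questions open: whether the same rates are attainable without penalties, and whether the fixed-point step can be replaced by an efficient algorithm that preserves free entry.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Consider a hired driver who reported $k$. If she always serves, her utility in each period lies between $W+u_k-I$ and $W+u_k+I$. Her continuation values at any two locations therefore differ by at most $2I/(1-\delta)$. Declining once forfeits a positive payment and incurs a penalty at least as large as this difference. By the one-shot deviation principle, always serving is optimal after every report.

By (FE), a truthful driver of type $l$ has expected gain $u_l$, since she is hired with certainty when $u_l>0$. Any other report yields at most $u_l$ if she is hired, by (IC), and zero otherwise. ∎

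### A.2 Proof of Lemma 2

We use the theorem of Kakutani [1941]: a correspondence from a nonempty compact convex subset of Euclidean space to itself has a fixed point if it has a closed graph and nonempty convex values.

**The fixed point.** Fix $T\ge0$ and $\varepsilon>0$, and let $G(z)=R(z)-T\|z-z^*\|_2^2$. Choose
$$B>\frac{\sum_ed_e-G(0)}{W-I}.$$
Let $s_k'=s_k$ if $s_k$ is finite, and $s_k'=B$ otherwise. Let $Z$ be the set of circulations with $|z|\le\sum_ks_k'$. For $z\in Z$, define
$$\pi=\nabla G(z),\qquad m_k=s_k'\min\big\{1,\max\{\Lambda_k,0\}/\varepsilon\big\},$$
$$\Psi(z)=\Big\{\sum_km_kq^k:\ (q,u)\text{ is }X\text{-good at }\pi\Big\}\subseteq Z.$$
For part 1 we take $T=0$, so that $\pi\in[0,1]^{L\times L}$. In parts 1 and 2, the set $\Psi(z)$ is then nonempty by hypothesis. It is convex because (G1)–(G3) are linear in the menu.

The quantities $\pi$, $\Lambda_k$ and $m_k$ are continuous in $z$, and the set of all menus is compact. Moreover, a limit of good menus is good at the limiting prices. Indeed, shortfalls are continuous and nonnegative, and a type with $\Lambda_k>0$ in the limit has $\Lambda_k>0$ eventually. Thus $\Psi$ has a closed graph. We obtain a fixed point $z=\sum_km_kq^k$, with an associated good menu $(q,u)$.

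**The artificial supply limit does not bind.** Let $Y=\mathrm{Rev}-T\|z-z^*\|_2^2$, where $\mathrm{Rev}$ is given by the formula in Definition 1. Expanding the shortfalls gives
$$Y=G(z)-\pi\cdot z+\sum_km_k(\Lambda_k-\sigma_k).\tag{12}$$
Each summand is nonnegative by (G2), because $m_k>0$ implies $\Lambda_k>0$. Concavity gives $G(z)-\pi\cdot z\ge G(0)$. Therefore
$$G(0)\le Y\le\sum_ed_e-(W-I)|z|,$$
and so $|z|<B$. It follows that every type with $\Lambda_k\ge\varepsilon$ has finite supply and $m_k=s_k$. By (G2),
$$m_k<s_k\ \Longrightarrow\ u_k\le\varepsilon.\tag{13}$$

**The loss.** Take a first-best assignment with traffic $z^*$, and let $m_k^*$ be its masses. We have $R(z^*)=G(z^*)\le G(z)+\pi\cdot(z^*-z)$, and hence
$$\mathrm{FB}\le G(z)-\pi\cdot z+\sum_km_k^*\Lambda_k.$$
Subtracting (12) gives
$$\mathrm{FB}-Y\le\sum_k\big[m_k^*\Lambda_k-m_k(\Lambda_k-\sigma_k)\big].$$
If $\Lambda_k\ge\varepsilon$, then $m_k=s_k\ge m_k^*$, and the $k$th term is at most $s_k\sigma_k$. Otherwise it is at most $\varepsilon m_k^*$. By (G3), $\mathrm{FB}-Y\le X+\varepsilon|z^*|$.

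Let $\varepsilon\to0$ along a sequence on which $(m,q,u)$ converges. The limit satisfies (IC), and (13) shows that it satisfies (FE). It is thus a truthful mechanism with
$$(\mathrm{FB}-\mathrm{Rev})+T\|z-z^*\|_2^2\le X.\tag{14}$$
This proves part 1.

For part 2, let $T\to\infty$. Both terms in (14) are nonnegative, so $z\to z^*$. In particular the masses stay bounded, and a subsequence of the mechanisms converges. Conditions (IC) and (FE) and the bound on the loss pass to the limit.

For part 3, restrict $Z$ to symmetric circulations and the menus to symmetric routes. Then $\nabla G(z)$ is symmetric on $Z$, and the same argument applies. ∎

### A.3 Proof of Theorem 2

Let $\pi\in[0,1]^{L\times L}$. If $r_0\le0$, there is a $0$-good menu. Otherwise $I<W<1$, and we use an in-kind menu with $H=C_0$. For each $k\in C_0$, consider two choices of $C_k$.

- If $C_k=C_0$, then (4) gives $\sigma_k=I\lambda_k$.
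- If $C_k$ is the loop at $k$, then $t_k=\eta$. Since $\Lambda_k\le1-W+I$ and $v_k(\chi_{C_k})\ge I-W$, equation (4) gives $\sigma_k\le(1+I)\eta\le2\eta$.

Take the choice with the smaller shortfall. Then $\sigma_k\le I\lambda_k$ for all $k$, and $\sum_k\sigma_k\le2$. The menu is $2\bar s$-good, and part 1 of Lemma 2 applies. ∎

### A.4 Proof of Theorem 3

Reversing all arcs preserves feasibility and the value of (1). By concavity, the average of a first-best assignment and its reversal is first best. So there is a symmetric first-best traffic $z^*$.

Let $\pi$ be symmetric. Averaging $\chi_C$ with its reversal changes neither $\pi\cdot\chi_C$ nor any $v_k$. If $|C|\ge3$, this average is a convex combination of two-cycles. We may therefore choose $C_0$ and all optimal cycles to have length at most two. The menus built from these cycles have symmetric routes. This settles the case $r_0\le0$.

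If $r_0>0$, take $H=C_0$, and note that $\eta\ge1/2$. For $k\in C_0$ there are two cases.

- If $D_k$ is a loop, put $C_k=D_k$. Then $\sigma_k=I\eta$.
- Otherwise put $C_k=C_0$. By (2) and (3), $\eta\le\lambda_k\le1/2\le\eta$. Then $\sigma_k=I\lambda_k=I\eta$.

Thus $\sigma_k\le I\lambda_k$ for all $k$, and $\sum_k\sigma_k=I$. The menu is $I\bar s$-good, and part 3 of Lemma 2 applies. ∎

### A.5 Proof of Lemma 6

The choice of demand gives $\nabla R(z^*)=\pi$. For any assignment $g$ with traffic $z$, concavity gives $R(z)\le R(z^*)+\pi\cdot(z-z^*)$. Hence
$$\Phi(g)\le R(z^*)-\pi\cdot z^*+\sum_k\Lambda_k-\sum_k\xi_k.\tag{15}$$
All distortions are nonnegative by (10). For $g^k=\chi_{D_k}$ they vanish, and (15) holds with equality. This assignment is therefore first best, and (15) reads $\Phi(g)\le\mathrm{FB}-\sum_k\xi_k$.

Any first-best assignment must have zero distortions and equality in (15). By (9) and (10), it uses no empty arc. On a nonempty arc we have $0<z_e^*<d_e/2$, so $R_e$ is strictly concave near $z_e^*$. Equality then forces $z_e=z_e^*$. ∎

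### A.6 Proof of Lemma 7

For $t\ge1$, summing the exponents gives
$$y_t:=\prod_{j\ge t}x_j=x_t^{1/a}=x_{t-1}^{\,a}=x_{t-1}/x_t.$$
Since $\ell_j-1\le x_j$ and $x_j\ge1$, we have $\nu_t\le y_t$.

For $1\le t<h$, we have $y_t\ge x_t\ge4$ and $\ell_t\le\frac54x_t$. Hence
$$\ell_{t-1}/\ell_t-1\ge\tfrac45y_t-1\ge y_t/2\ge\nu_t/2.$$
For $t=h$, inequality (11) follows from $\ell_{h-1}\ge4$ and $\nu_h=1$.

Next, $|V_h|=\ell_0\nu_1\le\ell_0^{1+a}\le n/3$, because $a(1+a)=1$. Each of $V_2,\dots,V_h$ is at least three times as large as its predecessor. The tree therefore has at most $\frac32|V_h|\le n/2$ locations.

Finally, $x_{h-1}\ge4$, and $x_{t-1}\ge4x_t$ for $1\le t<h$. So $\sum_{j=1}^{h-1}1/x_j\le1/3$. Also $y_h<4^{1/a}<10$. It follows that
$$\nu_1\ge\prod_{j=1}^{h-1}x_j\Big(1-\frac1{x_j}\Big)\ge\frac23\cdot\frac{y_1}{y_h}\ge\frac{\ell_0^a}{15}.$$
Since $\ell_0\ge\frac45(n/3)^a$, we have $\ell_0^a\ge\frac45\,3^{-b}n^b\ge n^b/2$. Thus $\nu_1\ge n^b/30$. ∎

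### A.7 Proof of Theorem 4

**The economy.** Each attached cycle meets the earlier part of the tree in one location. The cycles of the construction are therefore the only cycles without an empty arc. A level-$t$ cycle has value
$$\kappa+\frac I2\Big(\frac1{\ell_t}+\frac1{\ell_0}\Big)\tag{16}$$
for each type on it, and value at most $\kappa$ for all other types. For outsiders, $C_0$ has value exactly $\kappa$.

By (11), the value (16) increases with $t$. Together with (9), this shows that $D_k$ is optimal for every $k$ and that $\Lambda_k\ge\kappa$, with equality for outsiders. Define demand as in Lemma 6. It is constant along each of these arc-disjoint cycles and zero elsewhere, so it is balanced.

Fix a relaxed mechanism. For part 1, let $\Gamma=\min\{\kappa,I\nu_1/4\}$. For part 2, let $\Gamma=I\nu_1/4$. In part 2 the traffic is $z^*$, so no empty arc is used and $|g^k|=1$ for all $k$. By Lemma 7, it suffices in both parts to show that the loss is at least $\Gamma/2$.

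Let $\Xi_t=\sum_{k\in V_t}\xi_k$ and $\Xi=\sum_t\Xi_t$. Let $\bar U_t$ be the average of $U_k$ over $V_t$.

**Creating the rent.** There are at least $n/2\ge\ell_0$ outsiders, so some outsider $k$ has $\ell_0\xi_k\le\Xi_0$. Write $g=g^k$. Since $\Lambda_k=\kappa=\rho-W$,
$$\xi_k=\kappa(1-|g|)+\sum_e(\rho-\pi_e)g_e-Ig(k).\tag{17}$$
All arcs leaving $k$ are empty. By (11), every arc outside $C_0$ satisfies
$$\rho-\pi_e\ge\frac I2\Big(\frac1{\ell_1}-\frac1{\ell_0}\Big)\ge\frac{I\nu_1}{4\ell_0}.$$
Put $\beta=\sum_{i\notin V_1\cup\{k\}}g(i)$. Then (17) gives
$$\xi_k\ge\kappa(1-|g|)+\kappa g(k)+\frac{I\nu_1}{4\ell_0}\beta.$$
Comparing coefficients, we obtain
$$1-\sum_{l\in V_1}\big(g(l)-g(k)\big)=(1-|g|)+(1+\ell_0)g(k)+\beta\le\frac{2\ell_0\xi_k}\Gamma\le\frac{2\Xi_0}\Gamma.$$
In part 1 this uses $\Gamma\le\kappa$. In part 2 the terms $1-|g|$ and $g(k)$ vanish. Averaging (8) over $l\in V_1$ and using $U_k\ge0$ yields
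$$\bar U_1\ge\frac I{\ell_0}\Big(1-\frac{2\Xi_0}\Gamma\Big).\tag{18}$$

**Passing it on.** Let $k\in V_t$ with $1\le t<h$, and let $l$ be a child of $k$. The cycle $D_k$ contains both locations, so the decomposition in (10) satisfies
$$g^k(k)-g^k(l)\le\sum_{C\ni k,\ C\ne D_k}\gamma_C.$$
The cycles in this sum are of two kinds.

- One is the level-$(t-1)$ cycle through $k$. By (16) and (11), it has $\Delta_k(C)=\frac I2(\ell_{t-1}/\ell_t-1)\ge I\nu_t/4$.
- All others use an empty arc. By (9), they have $\Delta_k(C)\ge\kappa$. In part 2 they carry no flow.

Thus every cycle in the sum that carries flow has $\Delta_k(C)\ge\Gamma\nu_t/\nu_1=\Gamma\ell_0/|V_t|$. By (8) and (10),
$$U_l\ge U_k-\frac{I|V_t|\,\xi_k}{\ell_0\Gamma}.$$
All members of $V_t$ have the same number of children. Averaging over $l\in V_{t+1}$ therefore gives
$$\bar U_{t+1}\ge\bar U_t-\frac{I\,\Xi_t}{\ell_0\Gamma}.\tag{19}$$

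**Adding up.** Combining (18) and (19) with $|V_h|=\ell_0\nu_1$, we find
$$\sum_{k\in V_h}U_k\ge I\nu_1\Big(1-\frac{2\Xi}\Gamma\Big).$$
By Lemma 6, the loss is at least $\Xi+\sum_kU_k$. If $\Xi\ge\Gamma/2$, we are done. Otherwise, since $I\nu_1\ge\Gamma$, the loss is at least $\Xi+(\Gamma-2\Xi)\ge\Gamma/2$. ∎

## B An Economy with Linear Losses for the Benchmarks

**Proposition 1.** *For $n\ge8$ and $0<I<W<1$, there is an economy with unit supplies in which each of the following loses at least $n\min\{I,1-W\}/96$:*

1. *every relaxed mechanism with a first-best assignment;*
2. *every mechanism that pays all hired drivers the flat wage $W$;*
3. *PARM.*

*Proof.* Let $p=\lfloor n/2\rfloor$, and let $C_0$ be a cycle on $\{1,2,3\}$. For $3\le k<p$, let $D_k$ be the two-cycle on $\{k,k+1\}$. Let $D_p$ be the loop at $p$. Put $D_k=C_0$ for $k=1,2$ and for the outsiders $k>p$.

Choose $1/3<\mu_3<\dots<\mu_p\le5/12$. Price the arcs of $C_0$ at $\rho$. For $3\le k\le p$, price the arcs of $D_k$ at $\rho-I(1/|D_k|-\mu_k)$, which lies in $(0,\rho-I/12]$. All other arcs are empty.

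For the types on it, $C_0$ has value $\kappa+I/3$. For $3\le k\le p$, the cycle $D_k$ has value $\kappa+I\mu_k$ for the types on it, and less than $\kappa$ for the others. By (9), each $D_k$ is thus the unique optimal cycle of type $k$. Define demand by Lemma 6. By (10), the only first-best assignment is $(\chi_{D_k})_k$.

1. Under this assignment, applying (8) to an outsider's report gives $U_1,U_2,U_3\ge I/3$. It also gives $U_{k+1}\ge U_k$ for $3\le k<p$. The loss is at least $pI/3$.

2. A flat wage earns at most $R(z)-W|z|\le R(z^*)-\pi\cdot z^*+n\kappa$. By the equality case of (15), the loss is at least $\sum_k(\Lambda_k-\kappa)\ge pI/3$.

3. PARM requires $g^k(k)\ge g^k(i)$ for all $i$. An outsider therefore has $g^k(1)+g^k(2)+g^k(3)\le3/4$. By (17), her distortion is at least $\frac14\min\{\kappa,I/12\}$, and there are at least $n/2$ outsiders.

Each of the three losses is at least $n\min\{I,1-W\}/96$. ∎
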